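# Minimax rates for the shared loadings of varying multi-index coefficients models with rare variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a varying multi-index coefficients model, each genetic variant has its own effect function, and all these functions depend on the exposures through one index. Guan, Zhao and Cui gave root-$n$ theory for the loadings of this index when the number of variants is fixed. We determine how far that rate extends to rare variants. Suppose that $n$ subjects form disjoint groups of $m$ carriers, the errors are Gaussian with known variance, and the effect functions have $r\ge2$ bounded derivatives and vary on average by at least a small fixed amount. The exposures have fixed dimension. Their density is bounded above and below but may depend on the variant. The minimax rate for the loadings is then $n^{-1/5}$ for $m=2$, and $n^{-1/3}(\log n)^{-2(d-1)/3}$ with $d=\min(r,m-2)$ for fixed $m\ge3$. For growing $m$ it is $n^{-1/2}+(nm^r)^{-1/3}$, up to a factor $n^{o(1)}$. In particular, if $m\asymp n^a$, the root-$n$ rate is attainable exactly when $a\ge1/(2r)$. If all variants share one unknown exposure density, two carriers already give the root-$n$ rate.

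**Keywords**: Minimax lower bound; Varying multi-index coefficients model; Synergistic G×E interaction; Rare variants; Incidental parameters

## 1 Introduction

The effect of a gene on a trait may be modified by several environmental exposures acting together. Liu et al. [1] and Guan et al. [2] studied such synergistic gene-environment (G×E) interaction through varying multi-index coefficients models (VMICM). The model of [2] is
$$
Y=f_0(X^T\beta)+\sum_{k=1}^p f_k(X^T\beta)G_k+\epsilon, \tag{1}
$$
where $X\in\mathbb R^q$ contains the exposures, $G_k$ is a genotype and the functions $f_k$ are unknown. The unit vector $\beta$ says which exposures take part in the interaction and with what weights.

For fixed $p$ and $r$-times differentiable $f_k$, Theorems 1 and 3 of [2] give the rate $n^{-r/(2r+1)}$ for $\beta$ and then root-$n$ normality. Related results are due to Feng and Xue [3] and Ma and Song [4]. High-dimensional versions were studied by Na et al. [5] and Li and Lv [6]. The simulations in [2] use minor allele frequencies of at least 5%. In sequencing studies, however, most variants have only a few carriers, and no single $f_k$ can be estimated. Since all variants share $\beta$, one may still hope to recover the root-$n$ rate by pooling them. A complication is that carriers of a rare variant tend to be geographically clustered [7], so their exposures need not follow a common distribution.

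We find the best possible rate in this situation, assuming disjoint sets of $m$ carriers, Gaussian errors of known variance, bounded exposure densities, and effects that vary on average by at least a small fixed amount. One carrier per variant does not allow consistent estimation. Two give $n^{-1/5}$ and three give $n^{-1/3}$. Each further carrier gains a factor $(\log n)^{2/3}$, and the gains stop at $m=r+2$. The root-$n$ rate returns at about $n^{1/(2r)}$ carriers. For $m\ge2$ the whole loss is due to dependence between genes and exposures.

This is an incidental parameter problem [8] with one unknown function and one unknown density per group. The closest earlier work concerns short panels. Manski [9] and Abrevaya [10] estimated an index with fixed effects under monotonicity, which (1) does not impose. Kyriazidou [11] differenced observations with nearly equal indices, and Hoderlein and White [12] obtained identification from observations with equal regressors. Our estimators use this differencing idea. Chamberlain [13] and Graham and Powell [14] showed that root-$n$ estimation can fail in other short panel models. We know of no earlier minimax rate for an index shared by unrestricted smooth functions with boundedly many observations each.

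Our lower bounds use priors under which the design and the regression function are dependent, an idea found in Ritov and Bickel [15] and Robins et al. [16]. Aronow and Lopatto [17] recently studied rough designs in variance estimation. Here the priors are built by a fixed point argument in the tensor algebra of Varopoulos [18]. The matching logarithms in the upper bound come from a Littlewood–Paley estimate.

Section 2 describes the estimators, Section 3 states the results and Section 4 discusses their scope. The Appendix contains the proofs.

## 2 The estimation method

### 2.1 Model setup

We condition on the genotypes. Each of the $p$ variants has $m$ carriers, and each of the $n=pm$ subjects carries one copy of one variant. After absorbing $f_0$ into the $f_k$, model (1) becomes
$$
Y_{kj}=f_k(X_{kj}^T\beta)+\epsilon_{kj},\qquad k=1,\dots,p,\quad j=1,\dots,m. \tag{2}
$$
The exposures $X_{kj}$ are independent, with unknown density $g_k$ on the unit ball of $\mathbb R^q$, where $q\ge2$ is fixed. Conditions (A1)–(A4) in the Appendix require that $g_k$ is bounded above and below, that $f_k$ and its first $r$ derivatives are bounded by $L$, that the average of $\int_{-1/2}^{1/2}f_k'^2$ is at least $\delta$, and that the errors are Gaussian. Individual effects may be varying, constant or zero.

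The sign of $\beta$ is a convention, so we use the loss $\operatorname{dist}(b,\beta)=\min_\pm\|b\pm\beta\|$. The minimax error is
$$
R(n,m)=\inf\Big\{t>0:\ \sup P\{\operatorname{dist}(\hat\beta,\beta)>t\}\le\tfrac14\ \text{ for some estimator }\hat\beta\Big\}.
$$
The supremum is over all $\beta,f_k,g_k$ satisfying the conditions, and estimators may be randomized.

**Remark 1**: Our lower bounds remain valid if any number of non-carriers is added, since one can take $f_0=0$. If $f_0$ is known to vary and non-carriers are plentiful, $\beta$ can instead be estimated from the marginal effect of the exposures. Model (2) measures what can be learned from the carriers.

### 2.2 Estimation method

Consider a batch of $p'$ variants and a trial unit vector $b$. Write $u=X^Tb$ and $w=X-ub$. We use three statistics. The first needs two carriers. With $Z_k=(Y_{k1}-Y_{k2})^2$, let
$$
\hat Q_h(b)=\frac1{p'h}\sum_k(Z_k-2\sigma^2)\,I(|u_{k1}-u_{k2}|\le h). \tag{3}
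$$

The second needs $d+2$ carriers of one variant, labelled $0,1,\dots,d$ and $*$, where $d=\min(r,m-2)\ge1$. Let $\chi$ be a smooth even probability density supported in $\{1\le|z|\le2\}$, and put $\chi_j(z)=2^j\chi(2^jz)$. Let $\mathcal J$ be a set of integer vectors $(j_1,\dots,j_d)$ with $\sum_ij_i=N$, $j_i\ge j_{i+1}+K$ and $j_d\ge K$. Define
$$
W=\frac1{|\mathcal J|}\sum_{\mathbf j\in\mathcal J}\prod_{i=1}^d\chi_{j_i}(u_i-u_0),\qquad
\mathcal D(y)=y_0-\sum_{i=1}^dy_i\prod_{1\le i'\le d,\ i'\ne i}\frac{u_0-u_{i'}}{u_i-u_{i'}} .
$$
Thus $\mathcal D$ is the error at $u_0$ of polynomial interpolation at $u_1,\dots,u_d$. The statistic is
$$
\Phi=W\,\frac{\chi_K(u_0-u_*)}{u_0-u_*}\,\big\{(Y_0-Y_*)\mathcal D(Y)-\sigma^2\big\}\,(w_0-w_1). \tag{4}
$$
The carrier $*$ supplies the unknown slope of $f_k$. We take $*$ to be the last carrier. We average $\Phi$ over all ordered $(d+1)$-tuples of distinct remaining carriers and over the batch, and call the result $\bar\Phi$.

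The third statistic replaces $\bar\Phi$ when all $g_k$ are equal. It compares different variants. With $\tilde w_k=w_{k1}-w_{k2}$ and $h=p'^{-1/2}$, it is the average over $k\ne l$ of
$$
\frac{\chi_K(u_{k1}-u_{k2})}{u_{k1}-u_{k2}}\;\frac{I(\max_{j\le2}|u_{kj}-u_{lj}|\le h)}{h^2}\;(Z_k-Z_l)(\tilde w_k-\tilde w_l). \tag{5}
$$

### 2.3 Iterative algorithm

Let $T_i=T_1\lambda^{1-i}$ for $i\ge1$, where $\lambda<1$, and let $i_0$ be the largest $i$ with $T_i\le T_0$.

**Step 0**: Choose at random disjoint batches of variants of sizes $\lfloor p/2\rfloor$ and $p_i=\lfloor p/(4i^2)\rfloor$, $1\le i\le i_0$. On the first batch, let $b$ minimize $\hat Q_h$ over a finite $h$-net of the sphere, where $h$ is a small constant.

**Step 1**: For $i=i_0,\dots,1$, update $b$ using the batch of size $p_i$ and the radius $T=T_i$. If $m=2$ and the densities may differ, minimize $\hat Q_{\kappa T}$ over a $\kappa T$-net, of bounded size, of $\{b':\operatorname{dist}(b',b)\le T\}$. Otherwise replace $b$ by $b+\bar\Phi/C_1$ and normalize.

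**Step 2**: Return the last value of $b$.

### 2.4 Selection of tuning parameters

We take $T_1$ to be a large multiple of the rate to be attained. The constants $C_1,\lambda,K,\kappa,T_0$ are fixed in Lemma 3 and depend on the constants in (A1)–(A4).

For fixed $m\ge3$, let $N$ be the least positive integer with $2^NN^{d-1}\ge1/(\kappa T)$. Put $N_0=2N/\{d(d+1)\}$ and
$$
I_i=\{j\in\mathbb Z:|j-(d+1-i)N_0|\le N_0/4\},\qquad
\mathcal J=\Big\{\mathbf j\in I_1\times\dots\times I_d:\sum_ij_i=N\Big\}. \tag{6}
$$
For small $T$ the spacing requirements hold and $|\mathcal J|\asymp N^{d-1}$.

For growing $m\ge r+2$, we have $d=r$ and use a single vector $\mathbf j$. Start from $j_i=\lceil\log_2m\rceil+(r+1-i)K$ and, if necessary, increase $j_1$ until $2^{-N}\le\kappa T$. Then $2^N\asymp m^r+1/T$.

## 3 Theoretical Properties

The first theorem gives the exact order of the minimax error for every fixed number of carriers.

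**Theorem 1.** *Suppose (A1)–(A4) hold, $m$ is fixed, and $\delta\le\delta_0$, where $\delta_0>0$ depends only on $m,r,L$. Then, as $n\to\infty$,*

(i) *$R(n,1)\asymp1$;*

(ii) *$R(n,2)\asymp n^{-1/5}$;*

(iii) *$R(n,m)\asymp n^{-1/3}(\log n)^{-2(d-1)/3}$ for $m\ge3$, where $d=\min(r,m-2)$.*

Smoothness of the effect functions therefore does not change the power of $n$. It does so once the number of carriers grows polynomially.

**Theorem 2.** *Suppose (A1)–(A4) hold with $\delta\le L^2/8$. For every $\eta>0$ there are $c,C>0$ such that, for all large $n$ and uniformly in $m\ge r+2$,*
$$
c\big\{n^{-1/2}+n^{-\eta}(nm^r)^{-1/3}\big\}\le R(n,m)\le C\big\{n^{-1/2}+(nm^r)^{-1/3}\big\}.
$$

Let $m\asymp n^a$. By Theorem 2, the root-$n$ rate is attainable if and only if $a\ge1/(2r)$. The slower rate $n^{-r/(2r+1)}$ of [2] is attainable if and only if $a\ge(r-1)/\{r(2r+1)\}$. For $r=2$ the two thresholds are $n^{1/4}$ and $n^{1/10}$ carriers.

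Next, we show that the loss disappears when genes and exposures are independent.

**Theorem 3.** *Suppose (A1)–(A4) hold with $\delta\le L^2/8$, and restrict the model by $g_1=\dots=g_p$, the common density being unknown. Then $R(n,m)\asymp n^{-1/2}$, uniformly in $m\ge2$.*

No finite amount of smoothness of the densities can replace independence.

**Theorem 4.** *Under the assumptions of Theorem 1, let $m\ge2$. Fix an integer $s\ge1$ and $L'>0$, and require that all derivatives of $g_k-1$ up to order $s$ are bounded by $L'$. Then, for some $c>0$ and all large $n$,*
$$
R(n,m)\ge c\,n^{-(1+2s)/(3+4s)}(\log n)^{2-m}.
$$

## 4 Discussion

The two powers in Theorem 1 have a simple informal explanation. Moving $\beta$ by $t$ changes the difference between two carriers by about $t$. A bounded change in the slope of $f_k$ undoes this unless their indices are within $t$ of each other. Only a fraction $t$ of the variants is therefore informative, which leads to $nt^3\asymp1$. With two carriers the sign of the slope is also unknown, so the signal is $t^2$ and $nt^5\asymp1$.

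The difficulty in the lower bound is that $f_k$ cannot depend on the observed exposures. It can only be correlated with their density. Lemma 4 shows which changes of $f_k$ can be imitated in this way.

Theorem 2 leaves a factor $n^{o(1)}$ undetermined, and Theorem 4 is only a lower bound. We have not treated overlapping or unequal carrier sets, or adaptation to the constants in (A1)–(A4).

## Appendix

### A.1 Regularity conditions and lemmas

Let $\nu$ be the uniform probability measure on the unit ball of $\mathbb R^q$.

(A1) The $X_{kj}$ are independent, and $X_{kj}$ has $\nu$-density $g_k$ with $A^{-1}\le g_k\le A$, where $A>1$.

(A2) $f_k\in C^r[-1,1]$ and $\max_{0\le i\le r}\|f_k^{(i)}\|_\infty\le L$, where $r\ge2$ is an integer.

(A3) $p^{-1}\sum_k\int_{-1/2}^{1/2}f_k'(u)^2du\ge\delta>0$.

(A4) The $\epsilon_{kj}$ are i.i.d. $N(0,\sigma^2)$ and independent of the exposures, with $\sigma>0$ known.

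Constants $c,C$ may change between occurrences. By (A1), the density of $u=X^Tb$ is bounded above, and it is bounded below on $[-3/4,3/4]$. On that interval, $\operatorname{Cov}(w\mid u)\succeq cI$ on $b^\perp$. In Lemmas 1 and 3 the batch is assumed to satisfy (A3) with $\delta/2$.

**Lemma 1.** *For $h\le1$,*
$$
c\operatorname{dist}(b,\beta)^2\le E\hat Q_h(b)\le C\{\operatorname{dist}(b,\beta)^2+h^2\},\qquad \operatorname{Var}\hat Q_h(b)\le C/(p'h).
$$

**Proof**: The event in (3) has probability at most $Ch$. On it, $|(X_{k1}-X_{k2})^T\beta|\le2\operatorname{dist}(b,\beta)+h$. This gives both upper bounds.

For the lower bound, restrict the expectation to $X_{k1}=x$ and $X_{k2}=x+z$ with $\|x\|\le3/4$ and $\|z\|\le c'\le1/4$. There
$$
\{f_k(x^T\beta+z^T\beta)-f_k(x^T\beta)\}^2\ge(z^T\beta)^2\{f_k'(x^T\beta)^2/2-L^2c'^2\}.
$$
First bound the densities below by (A1). Then apply this inequality, average over $k$ and integrate over $x$. For small $c'$, (A3) leaves at least $c(z^T\beta)^2$. Its integral over $\{\|z\|\le c',\,|z^Tb|\le h\}$ is at least $ch\{1-(b^T\beta)^2\}$, and $1-(b^T\beta)^2\ge\operatorname{dist}(b,\beta)^2/2$. ∎

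Put $\psi(z)=z\chi(z)$ and $\psi_j(z)=2^j\psi(2^jz)$. We write $f[u_0,\dots,u_d]$ for a divided difference. The next lemma bounds a sum of about $N^{d-1}$ bounded terms by a constant.

**Lemma 2.** *Let $f$ satisfy (A2), let $d\le r$, and let $a_0,\dots,a_d$ be bounded by one and supported in $[-1,1]$. For $\mathcal J$ as in (6), uniformly in $N$,*
$$
\Big|\sum_{\mathbf j\in\mathcal J}\int f[u_0,\dots,u_d]\,a_0(u_0)\prod_{i=1}^d\psi_{j_i}(u_i-u_0)a_i(u_i)\,du_0\cdots du_d\Big|\le C .
$$

**Proof**: Each term is bounded, so assume $d\ge2$. Divided differences of order $d-1$ are Lipschitz in their nodes, and
$$
f[u_0,\dots,u_d]=\frac{f[u_1,\dots,u_d]-f[u_0,\dots,u_{d-1}]}{u_d-u_0}.
$$
Replacing $u_1,\dots,u_{d-1}$ by $u_0$ in this expression changes it by $O(2^{j_d-j_{d-1}})=O(2^{-N_0/2})$. The sum of these errors is bounded. The divided difference becomes $\Xi(u_0,u_d-u_0)$, where
$$
\Xi(u,z)=\int_0^1\frac{(1-y)^{d-1}}{(d-1)!}f^{(d)}(u+yz)\,dy
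$$
and $f^{(d)}$ is extended by zero.

Let $P_ja(u)=\int\psi_j(z)a(u+z)dz$ and $B_j(u)=\int\psi_j(z)a_d(u+z)\Xi(u,z)dz$. The remaining sum is the average, over one period in $\phi$, of
$$
e^{-\mathrm iN\phi}\int a_0\prod_{i<d}\Big(\sum_{j\in I_i}e^{\mathrm ij\phi}P_ja_i\Big)\Big(\sum_{j\in I_d}e^{\mathrm ij\phi}B_j\Big)\,du .
$$
Mikhlin's theorem [19] states that a Fourier multiplier $M$ with $|M(\xi)|+|\xi M'(\xi)|\le C$ for $\xi\ne0$ is bounded on $L^a(\mathbb R)$, $1<a<\infty$, with norm depending only on $a$ and $C$. The Fourier transform of $\psi$ is a Schwartz function vanishing at zero. The theorem therefore applies to $\sum_{j\in I_i}e^{\mathrm ij\phi}P_j$, uniformly in $\phi$ and $N$.

Apply Hölder's inequality with exponent $2(d-1)$ for these factors and exponent $2$ for the last one. Parseval's identity in $\phi$ then gives the bound $C(\sum_j\|B_j\|_2^2)^{1/2}$. Finally,
$$
|B_j(u)|\le C|P_ja_d(u)|+C\int_{1\le|z|\le2}|\Xi(u,2^{-j}z)-\Xi(u,2^{-j})|\,dz .
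$$
The function $\xi\mapsto\int_0^1(1-y)^{d-1}e^{\mathrm i\xi y}dy$ is Lipschitz and $O(1/|\xi|)$. Hence the two expressions inside absolute values on the right arise from $a_d$ and $f^{(d)}$ through multipliers bounded by $C\min(|2^{-j}\xi|,|2^{-j}\xi|^{-1})$. Plancherel's theorem gives $\sum_j\|B_j\|_2^2\le C$. ∎

**Lemma 3.** *The tuning constants can be chosen so that the following holds. If $\operatorname{dist}(b,\beta)\le T\le T_0$, the update $b^+$ of Step 1 satisfies $P\{\operatorname{dist}(b^+,\beta)>\lambda T\}\le C\mathcal V(T)/p'$, where*

(a) *$\mathcal V(T)=T^{-5}$ for $m=2$;*

(b) *$\mathcal V(T)=T^{-3}\{\log(1/T)\}^{-2(d-1)}$ for fixed $m\ge3$;*

(c) *$\mathcal V(T)=T^{-3}m^{-r-1}+T^{-2}m^{-1}+1$, uniformly in $m\ge r+2$;*

(d) *$\mathcal V(T)=T^{-2}$ for a common density.*

**Proof**: In case (a), put $h=\kappa T$. By Lemma 1 and Chebyshev's inequality, $|\hat Q_h-E\hat Q_h|\le h^2$ on the whole net, except with probability $C_\kappa/(p'h^5)$. The minimizer is then within $Ch$ of $\pm\beta$, with $C$ independent of $\kappa$. Take $\kappa$ small and $\lambda=1/2$.

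In the other cases, choose the sign of $\beta$, reflecting the $f_k$ if needed, so that $v=\beta-b$ has $\|v\|\le T$. Note that $b^Tv=O(T^2)$. We will show that
$$
\|E\bar\Phi-Hv\|\le c_1T/4,\qquad E\|\bar\Phi-E\bar\Phi\|^2\le CT^2\mathcal V(T)/p', \tag{A-1}
$$
where $H$ is symmetric, $Hb=0$, and $c_1I\preceq H\preceq C_1I$ on $b^\perp$. This suffices. On the event $\|\bar\Phi-E\bar\Phi\|\le c_1T/4$,
$$
\|b+\bar\Phi/C_1-\beta\|\le\{1-c_1/(2C_1)\}T+O(T^2).
$$
Normalization adds $O(T^2)$ because $\bar\Phi\perp b$. So $\lambda=1-c_1/(4C_1)$ works for small $T_0$.

*The mean in (b) and (c).* Drop the index $k$ and put
$$
\mu_i=f(X_i^T\beta)=f(u_i)+f'(u_i)w_i^Tv+O(T^2).
$$
Given the exposures, the braces in (4) have mean $(\mu_0-\mu_*)\mathcal D(\mu)$. On $\{W\ne0\}$, the coefficients of $\mathcal D(y)$ differ from those of $y_0-y_1$ by $O(2^{-K})$. Hence
$$
\mathcal D(\mu)=f[u_0,\dots,u_d]\prod_{i=1}^d(u_0-u_i)+f'(u_0)(w_0-w_1)^Tv+O(2^{-K}T+T^2),
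$$
and the first term is $O(2^{-N})$. Also, on the support of $\chi_K$,
$$
(\mu_0-\mu_*)/(u_0-u_*)=f[u_0,u_*]+O(2^KT),\qquad f[u_0,u_*]=f'(u_0)+O(2^{-K}).
$$

Consider the contribution of $f[u_0,u_*]$ times the first term of $\mathcal D(\mu)$. Integrate out $u_*$ and the $w_i$, and use $z\chi_j(z)=2^{-j}\psi_j(z)$. Each coordinate becomes $2^{-N}|\mathcal J|^{-1}$ times a difference of two sums of the form in Lemma 2. The functions $a_i$ are bounded independently of $K$. This contribution is therefore $O(2^{-N}/|\mathcal J|)=O(\kappa T)$. In case (c) there is only one term, and Lemma 2 is not needed. We obtain
$$
E\bar\Phi=Hv+O\{\kappa T+2^{-K}T+2^KT(T+2^{-N})\},
$$
where $H$ is the batch average of
$$
E\{W\chi_K(u_0-u_*)f_k'(u_0)^2(w_0-w_1)(w_0-w_1)^T\}.
$$
By (A1) and (A3), $H$ has the required bounds, with $c_1,C_1$ independent of $K\ge4$ and $\kappa$. Choose $K$ large, then $\kappa$ small, then $T_0$ small.

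*The variance in (b) and (c).* The summands of $W$ are non-zero on disjoint sets, so $W\le C2^N/|\mathcal J|$. Also $EW\le C$. In (b) this gives
$$
E\|\Phi\|^2\le C2^NN^{1-d}\le CT^{-1}\{\log(1/T)\}^{-2(d-1)}.
$$

In (c), condition on the exposures and on $\epsilon_*$. Terms for disjoint tuples are then independent, with means $O\{(1+|\epsilon_*|)TW\}$. They contribute $O(T^2)$ to the second moment of the average for one variant.

Now fix a tuple with $W\neq0$. There are $O(m^i)$ tuples that overlap it and contain $i$ new carriers. Such a tuple has non-zero weight only if all the new indices lie within $C/m$ of $u_0$, which has probability $O(m^{-i})$. Since there are of order $m^{r+1}$ tuples, overlapping pairs contribute $O(2^Nm^{-r-1})$. Independence of the variants gives (A-1).

*Case (d).* We may assume $h\le\kappa T$, since otherwise the claimed bound is trivial. Let $\Gamma(s_1,s_2)$ be the batch average of $\{f_k(s_1)-f_k(s_2)\}^2$, and let $\Omega$ be the batch average of $f_k'^2$. All exposures have the same law. So, in computing $E\bar\Phi$, we may replace each $Z_k$ by $\Gamma(X_{k1}^T\beta,X_{k2}^T\beta)$. We have
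$$
\nabla\Gamma(s_1,s_2)=2\Omega(s_1)(s_1-s_2)(1,-1)^T+O\{(s_1-s_2)^2\}.
$$
Taylor expansion gives $E\bar\Phi=Hv+O\{2^{-K}T+2^K(h+T^2)\}$, where
$$
H=2E\Big\{\chi_K(u_{k1}-u_{k2})\,h^{-2}I\big(\max_j|u_{kj}-u_{lj}|\le h\big)\,\Omega(u_{k1})(\tilde w_k-\tilde w_l)(\tilde w_k-\tilde w_l)^T\Big\}.
$$
This matrix has the required bounds, and the constants are chosen as before. Each term (5) has second moment $O(h^{-2})$, and two terms sharing exactly one variant have bounded covariance. The variance is thus $O\{1/p'+1/(p'h)^2\}=O(1/p')$. ∎

We now prepare the lower bounds. Fix $J\ge2$ and $B>1$. In the next two lemmas $(\mathcal X,\nu)$ is any probability space, and a $\nu$-density is *admissible* if it takes values in $[B^{-1},B]$. For a function $U$ of a parameter $\theta$ and of $\mathbf x\in\mathcal X^J$, let
$$
\|U\|_\otimes=\inf\Big\{\sum_i|c_i|:\ U=\sum_ic_i\,a_{i0}(\theta)a_{i1}(x_1)\cdots a_{iJ}(x_J),\ |a_{ij}|\le1\Big\},
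$$
with countable sums and measurable factors. This norm is submultiplicative.

**Lemma 4.** *There is $c_0=c_0(J,B)>0$ with the following property. Let $\rho(\theta)$ be a density. Let $U$ be symmetric in $\mathbf x$, with $\int U\rho\,d\theta=0$ and $\|U\|_\otimes<c_0$. Then there are priors $\Pi_0,\Pi_1$ on pairs $(\theta,g)$, with $g$ admissible, such that*

(i) *$g$ has the same law under both, and $1/2\le d\Pi_1/d\Pi_0\le3/2$;*

(ii) *if $x_1,\dots,x_J$ are drawn independently from $g$, then $(\theta,\mathbf x)$ has density $\rho M$ under $\Pi_0$ and $\rho(1+U)M$ under $\Pi_1$, where $M(\mathbf x)=E\prod_jg(x_j)$.*

**Proof**: We first show that every symmetric $S(\mathbf x)$ of finite norm has a representation
$$
S=\sum_g\Lambda(g)\,g^{\otimes J},\qquad\sum_g|\Lambda(g)|\le C_0\|S\|_\otimes, \tag{A-2}
$$
over countably many admissible $g$. By polarization it is enough to treat $S=a^{\otimes J}$ with $|a|\le1$. Write $a=\bar a+a^\circ$, where $\bar a=\int a\,d\nu$. Then $S=\sum_i\bar a^{J-i}S_i$, where $S_i$ is the coefficient of $y^i$ in $(1+ya^\circ)^{\otimes J}$. These coefficients are recovered by interpolation at $J+1$ fixed small values of $y$, for which $1+ya^\circ$ is admissible. This proves (A-2).

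After symmetrizing and centering, write $U=\sum_ia_i(\theta)U_i(\mathbf x)$. Here $|a_i|\le1$, $\int a_i\rho=0$, each $U_i$ is symmetric, and $\sum_i\|U_i\|_\otimes\le2c_0$. For admissible $g$, let the signed measure $\Lambda_{i,g}$ represent $U_i\,g^{\otimes J}$ as in (A-2). Let $\pi_0$ be the unit mass at $g\equiv1$, and define
$$
\pi_{l+1}=2\sum_g\pi_l(g)\sum_i|\Lambda_{i,g}|,\qquad\pi=\sum_{l\ge0}\pi_l,\qquad\Lambda_i=\sum_g\pi(g)\Lambda_{i,g}.
$$
The mass of $\pi_{l+1}$ is at most $4c_0C_0B^J$ times that of $\pi_l$. So $\pi$ is finite for small $c_0$. By construction, $\sum_i|\Lambda_i|\le\pi/2$, and $\Lambda_i$ represents $U_i\sum_g\pi(g)g^{\otimes J}$. Divide $\pi$ and the $\Lambda_i$ by the mass of $\pi$. The required priors are $\rho(\theta)\pi(g)$ and $\rho(\theta)\{\pi(g)+\sum_ia_i(\theta)\Lambda_i(g)\}$. ∎

We next define a random effect function. Fix an integer $N\ge1$. Put $d=\min(r,J-2)$ if $J\ge3$, and $d=1$ if $J=2$. For a vector $\mathbf l$ of $J-1$ non-negative integers, let $S$ be the sum of its $d$ largest entries. Let $l_*$ be the next largest entry, with $l_*=0$ if $J=2$. Define a level $\langle\mathbf l\rangle$ and a vector $\mathbf k=\mathbf k(\mathbf l)$ by
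$$
\begin{aligned}
\langle\mathbf l\rangle&=S+2l_*, & k_i&=0, &&\text{if }J\le r+1,\\
\langle\mathbf l\rangle&=S+l_*/2, & k_i&=\min(l_i,l_*), &&\text{if }J\ge r+2 .
\end{aligned}
$$
Only finitely many $\mathbf k$ arise from vectors with $\langle\mathbf l\rangle\le N$. For each of them, take an independent block $\theta_{\mathbf k}$ in the unit ball of $(\mathbb R^2)^{\otimes(J-1)}$, with density proportional to $(1-\|\theta_{\mathbf k}\|^2)^{15}$. Let $\rho$ be the joint density. With $e(z)=(\cos z,\sin z)$, put
$$
F_\theta(z)=\sum_{\mathbf k}a_{\mathbf k}\,\theta_{\mathbf k}^T\bigotimes_{i<J}e(2^{k_i}z),\qquad a_{\mathbf k}=a_0\,2^{-(r+1/4)\max_ik_i}.
$$
The $C^r$ norms of the summands have sum at most $Ca_0$, uniformly in $\theta$ and $N$. The constant $a_0$ will be taken small.

Let $z:\mathcal X\to[-1,1]$ have a bounded density under $\nu$. Write $z_j=z(x_j)$ and $D=\max_{i,j}|z_i-z_j|$. Consider functions $\alpha$ and $\Delta_\theta=\Delta_0+\sum_a\theta_a\Delta_a$ on $\mathcal X$, where $a$ runs over the coordinates of $\theta$. Assume that
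$$
|\alpha|\le1,\qquad\|\Delta_0\|_\infty+\sum_a\|\Delta_a\|_\infty\le\tau,\qquad|\alpha\Delta_\theta|\le Ct,\qquad t\le1.
$$
Put $\mu_j=\alpha(x_j)F_\theta(z_j)$ and $\gamma_j=\alpha(x_j)\Delta_\theta(x_j)$. We compare Gaussian responses with mean vector $\mu+\gamma$ under $\Pi_0$ and $\mu$ under $\Pi_1$. Let $q_0,q_1$ be their conditional densities given $\mathbf x$.

Write $\mathcal N$ for the $N(0,\sigma^2I_J)$ density and $\mathcal E(y)=e^{C\|y\|}\mathcal N(y)$. All means are bounded. Hence derivatives up to order three of the shifted Gaussian densities are $O(\mathcal E)$, and $q_i\ge ce^{-C\|y\|}\mathcal N$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$
|q_0-q_1|\le\varepsilon\,\mathcal E\quad\Longrightarrow\quad\mathrm{KL}(q_0,q_1)\le C\varepsilon^2. \tag{A-3}
$$

**Lemma 5.** *Suppose $\tau\le c2^{-N}N^{1-d}$ with $c$ small. There are priors as in Lemma 4, and functions $\omega_j(\theta,\mathbf x)\in[0,1]$ depending on $\theta$ only through the norms of its blocks, such that*
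$$
q_0-q_1=-\sum_jE_\rho\{(1-\omega_j)\gamma_j\,\partial_j\mathcal N(y-\mu)\}+O\{(t^2\bar\omega+t^3)\mathcal E\}, \tag{A-4}
$$
*where $\bar\omega(\mathbf x)=\sum_jE_\rho(1-\omega_j)$. With integrals taken against $\nu^J$,*
$$
\int\bar\omega\le C2^{-N}N^{d-1}\quad\text{if }J=2\text{ or }J\ge r+2,\qquad
\int D^2\bar\omega\le\begin{cases}C2^{-3N},&J=2,\\ C2^{-N}N^{d-1},&J\ge3.\end{cases} \tag{A-5}
$$

**Proof**: *Interpolation.* Take a smooth even $\vartheta\ge0$, supported in $\{1\le|z|\le3\}$, with $\sum_{l\ge0}\vartheta(2^lz)=1$ for $0<|z|\le2$. Take a smooth $\zeta$ with values in $[0,1]$, equal to $0$ below $1/2$ and to $1$ above $1$. For $\langle\mathbf l\rangle\le N$ and $\mathbf k=\mathbf k(\mathbf l)$, put
$$
h_{\mathbf l}=2^{-(N-\langle\mathbf l\rangle)/4},\qquad\zeta_{\mathbf l}(\theta)=\zeta\{(1-\|\theta_{\mathbf k}\|^2)/h_{\mathbf l}\}.
$$
Define a vector, non-zero only in block $\mathbf k$, by
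$$
V_{\mathbf l}=a_{\mathbf k}^{-1}\zeta_{\mathbf l}(\theta)\Delta_\theta(x_J)\bigotimes_{i<J}\frac{\vartheta\{2^{l_i}(z_J-z_i)\}}{\sin\{2^{k_i}(z_J-z_i)\}}\,e'(2^{k_i}z_i).
$$
The map $\theta\mapsto F_\theta$ is linear, and $e(z)^Te'(z')=\sin(z-z')$. So $F_{V_{\mathbf l}}$ vanishes at $z_1,\dots,z_{J-1}$. At $z_J$ it equals $\zeta_{\mathbf l}\Delta_\theta(x_J)\prod_i\vartheta\{2^{l_i}(z_J-z_i)\}$.

Sum over $\mathbf l$ and over all permutations of the $J$ points, and divide by $(J-1)!$. This gives a vector field $V(\theta,\mathbf x)$, symmetric in $\mathbf x$, with
$$
F_V(z_j)=\omega_j\Delta_\theta(x_j).
$$
Here $\omega_j$ is the average, over the orderings of the other points, of $\sum_{\langle\mathbf l\rangle\le N}\zeta_{\mathbf l}\prod_i\vartheta\{2^{l_i}(z_j-z_i)\}$.

*The change of prior.* With derivatives taken in $\theta$, let
$$
U=\frac1\rho\Big\{-\sum_a\partial_a(\rho V_a)+\frac12\sum_{a,a'}\partial_a\partial_{a'}(\rho V_aV_{a'})\Big\}.
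$$
Each $V_{\mathbf l}$ vanishes near the boundary of its block, so $\int U\rho\,d\theta=0$.

For $k\le l$, we can write $\vartheta(2^lz)/\sin(2^kz)=2^{l-k}G(2^lz)$, where $G$ is supported in $[-3,3]$ and each derivative of $G$ is bounded uniformly in $k,l$. The $i$th Fourier coefficient of $G(2^lz)$ is $O\{2^{-l}(1+2^{-l}|i|)^{-2}\}$. Each Fourier mode in $z_J-z_i$ factorizes. Therefore
$$
\Big\|\frac{\vartheta\{2^l(z_J-z_i)\}}{\sin\{2^k(z_J-z_i)\}}\Big\|_\otimes\le C2^{l-k}. \tag{A-6}
$$

On the support of $\zeta_{\mathbf l}$, a derivative of order $i\le2$ in block $\mathbf k$ is $O(h_{\mathbf l}^{-i})$ for $\zeta_{\mathbf l}$ and $O(h_{\mathbf l}^{-i}\rho)$ for $\rho$. Both $\Delta_\theta$ and its derivatives have $\otimes$-norm at most $\tau$. The blocks have fixed dimension. Consequently $\|U\|_\otimes\le C(\Sigma+\Sigma^2)$, where
$$
\Sigma=\tau\sum_{\langle\mathbf l\rangle\le N}h_{\mathbf l}^{-2}\,a_{\mathbf k}^{-1}\,2^{\sum_i(l_i-k_i)} .
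$$
In both cases of the definition, $a_{\mathbf k}^{-1}2^{\sum_i(l_i-k_i)}\le C2^{\langle\mathbf l\rangle-l_*/4}$. At most $C(S+1)^{d-1}(l_*+1)^J$ vectors have given values of $S$ and $l_*$. Summing first over $S$ and then over $l_*$ yields $\Sigma\le C\tau2^NN^{d-1}$. So Lemma 4 applies.

*The likelihoods.* We have $q_1=\int\rho(1+U)\mathcal N(y-\mu)\,d\theta$. Integration by parts turns this into the $\rho$-average of the second order Taylor polynomial of $\theta\mapsto\mathcal N(y-\mu)$ with increment $V$. That increment changes $\mu_j$ by $\omega_j\gamma_j=O(t)$. Hence
$$
q_1=E_\rho\,\mathcal N\{y-\mu-(\omega_j\gamma_j)_j\}+O(t^3\mathcal E).
$$
Subtracting this from $q_0=E_\rho\,\mathcal N(y-\mu-\gamma)$ gives (A-4).

*The remainder.* The density of a block gives $E_\rho(1-\zeta_{\mathbf l})\le Ch_{\mathbf l}^{16}$. The support of $\prod_i\vartheta\{2^{l_i}(z_J-z_i)\}$ has measure at most $C2^{-S-l_*}$. Thus a vector $\mathbf l$ of any level contributes at most
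$$
C2^{-S-l_*}\min\{1,2^{-4(N-\langle\mathbf l\rangle)}\}
$$
to $\int\bar\omega$. For every real $N'\le N$,
$$
\sum_{S\ge0}(S+1)^{d-1}2^{-S}\min\{1,2^{-4(N'-S)}\}\le CN^{d-1}2^{-N'}.
$$

- If $J\ge r+2$, take $N'=N-l_*/2$ and sum over $l_*$. Both bounds follow, since $D\le2$.
- If $3\le J\le r+1$, then $l_*$ is the smallest entry, so $D^2\le C2^{-2l_*}$. Take $N'=N-2l_*$ and sum over $l_*$.
- If $J=2$, take $N'=N$ for the first bound. For the second, use $D^2\le C2^{-2S}$ and $\sum_S2^{-3S}\min\{1,2^{-4(N-S)}\}\le C2^{-3N}$. ∎

### A.2 Proofs of Theorems

We record two reductions used in the proofs.

*Upper bounds.* By Chebyshev's inequality, a random batch of size $p_i$ fails (A3) with $\delta/2$ with probability at most $C/p_i$. By Lemma 1, Step 0 gives $\operatorname{dist}(b,\beta)\le\lambda T_0\le T_{i_0}$ with probability tending to one. Given the partition, the batches are independent, so Lemma 3 applies at each stage. In all four cases $\mathcal V(T_i)\le C\lambda^i\mathcal V(T_1)+C$. Since $i_0=O(\log n)$,
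$$
P\{\operatorname{dist}(\hat\beta,\beta)>T_1\}\le C\{\mathcal V(T_1)+(\log n)^3\}/p+o(1). \tag{A-7}
$$

*Lower bounds.* Put $\beta^{(0)}=(\cos t,\sin t,0,\dots,0)^T$ and $\beta^{(1)}=(1,0,\dots,0)^T$, and write $u^{(i)}=x^T\beta^{(i)}$. Suppose these two values are given priors on the $(f_k,g_k)$ that satisfy the conditions with probability $1-o(1)$. Suppose also that the two laws of the data are within total variation distance $1/4$. Every test then has error probabilities summing to at least $3/4$. It follows that $R(n,m)\ge t/3$ for small $t$ and large $n$.

In particular, take $g_k\equiv1$ and $f_k=f^\circ$, where $f^\circ(u)=(L/2)\sin u$. The divergence is $O(nt^2)$. Hence, for $\delta\le L^2/8$,
$$
R(n,m)\ge cn^{-1/2}. \tag{A-8}
$$

**Proof of Theorem 1**: The upper bounds in (ii) and (iii) follow from (A-7) and cases (a) and (b) of Lemma 3.

For (i), take $g_k\equiv1$ and $f_k(u)=L\cos(u+\phi_k)$ with independent uniform phases. The law of the data does not depend on $\beta$, and (A3) holds with probability tending to one.

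For $m\ge2$, apply Lemma 5 independently to each variant, with
$$
J=m,\quad B=A,\quad z=u^{(1)},\quad\alpha=1,\quad f_k=F_\theta,\quad\Delta_\theta=F_\theta(u^{(0)})-F_\theta(u^{(1)}).
$$
The two experiments are model (2) with loadings $\beta^{(0)}$ and $\beta^{(1)}$. We have $\tau\le Ct$, so we may take $t=c2^{-N}N^{1-d}$.

Condition (A2) holds for small $a_0$. Under $\rho$ the blocks are independent and centered. So $E_\rho\int_{-1/2}^{1/2}F_\theta'^2$ is at least the contribution of the block $\mathbf k=0$, a positive constant that we call $4\delta_0$. By Lemma 4(i) the expectation under $\Pi_1$ is at least $2\delta_0$. Thus (A3) holds with probability tending to one under both priors.

In (A-4), substitute
$$
\gamma_j=(u_j^{(0)}-u_j^{(1)})F_\theta'(z_1)+O\{t(D+t)\},\qquad
\partial_j\mathcal N(y-\mu)=\partial_j\mathcal N\{y-F_\theta(z_1)\mathbf 1\}+O(D\mathcal E).
$$
Reflecting $F_\theta$ about $z_1$ acts orthogonally on each block of $\theta$. It preserves $\rho$, every $\omega_j$ and $F_\theta(z_1)$, and it changes the sign of $F_\theta'(z_1)$. The leading term therefore has expectation zero, and
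$$
|q_0-q_1|\le C\{t(D+t)\bar\omega+t^3\}\mathcal E .
$$
The exposures have the same density $M\le A^m$ in both experiments, and $\bar\omega\le m$. By (A-3) and (A-5), the divergence for one variant is at most
$$
Ct^2\int(D^2+t^2)\bar\omega+Ct^6\le\begin{cases}C2^{-5N},&m=2,\\ C2^{-3N}N^{1-d},&m\ge3.\end{cases}
$$
Choose the least $N$ for which the right side is at most $1/(8p)$. By Pinsker's inequality, the total variation distance is at most $1/4$. This gives $t\asymp n^{-1/5}$ for $m=2$ and $t\asymp n^{-1/3}(\log n)^{-2(d-1)/3}$ for $m\ge3$. ∎

**Proof of Theorem 2**: Let $m_0=\lceil n^{1/(2r)}\rceil$. If $m>m_0$, split the carriers of each variant into $\lfloor m/m_0\rfloor$ groups of size $m_0$, and treat these as separate variants. This keeps at least half the sample and preserves (A1)–(A4). We may thus assume $m\le m_0$. The upper bound follows from (A-7) and Lemma 3(c).

For the lower bound, put $\ell=n^{-\eta}/m$ and $t=(\ell^r/n)^{1/3}(\log n)^{-r}$. Since $\eta$ is arbitrary and (A-8) holds, it is enough to prove $R(n,m)\ge ct$. If $\ell^{2r}<1/n$, this also follows from (A-8). So assume $\ell^{2r}\ge1/n$, which gives $t\le\ell^r(\log n)^{-r}$. Fix an integer $J\ge\max(r+2,2/\eta)$ and put $B=A^{1/4}$.

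*One cell.* For integers $\iota$ with $|\iota|\ell\le1+\ell$, let $\mathcal X_\iota$ be the box in which $z=u^{(1)}/\ell-\iota$ lies in $(-1,1)$ and the other coordinates lie in $[-1,1]$. Let $\nu_\iota$ be its uniform probability measure. Cells of the same parity are disjoint.

Take a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. Each cell has its own parameter $\theta_\iota$. Define
$$
\xi_\iota(u)=\ell^r(\varphi^JF_{\theta_\iota})(u/\ell-\iota),\qquad f=f^\circ+\sum_\iota\xi_\iota,
$$
$$
\gamma_\iota(x)=I(-\tfrac12\le z<\tfrac12)\{f^\circ(u^{(0)})-f^\circ(u^{(1)})\}+\xi_\iota(u^{(0)})-\xi_\iota(u^{(1)}).
$$
For small $a_0$ and large $n$, all such $f$ satisfy (A2) and (A3). On the unit ball, $\gamma_\iota$ vanishes outside $\mathcal X_\iota$, and $f(u^{(0)})=f(u^{(1)})+\sum_\iota\gamma_\iota$.

Apply Lemma 5 on $(\mathcal X_\iota,\nu_\iota)$ with $\alpha=\ell^r\varphi(z)^J$ and $\Delta_\theta=I\{\varphi(z)\ge\ell\}\gamma_\iota/\alpha$. Passing from $u^{(1)}$ to $u^{(0)}$ moves $z$ by $O(t/\ell)$. Therefore
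$$
\tau\le C(t\ell^{-r}+t\ell^{-2})\le Ct\ell^{-r},\qquad|\gamma_\iota-\alpha\Delta_\theta|\le C\ell^J .
$$
Choose $N$ so that the lemma applies and $2^{-N}N^{1-r}\asymp t\ell^{-r}$. Then $N=O(\log n)$. Consider $J$ observations from the cell, with mean $\xi_\iota(u^{(1)})+\gamma_\iota$ under $\Pi_0$ and $\xi_\iota(u^{(1)})$ under $\Pi_1$. By (A-3)–(A-5), their divergence is at most
$$
\mathcal K=C\{t^3\ell^{-r}(\log n)^{2r-2}+t^6+\ell^{2J}\}=o(1/n).
$$
Discarding observations gives the same bound for $i\le J$ of them. Their exposures have the same density in both experiments, and it is at least $B^{-J}$. So the conditional divergence given $i$ exposures has $\nu_\iota^i$-integral at most $B^J\mathcal K$.

*Joining the cells.* Extend each cell density $g_\iota$ by $1$ outside its cell. On the unit ball, put $\tilde g=\prod_\iota g_\iota$, $Z=\int\tilde g\,d\nu$ and $g=\tilde g/Z$. A point lies in at most two cells, so $g$ satisfies (A1).

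Independently for each variant, take a product of cell priors and reweight it by $Z^m/EZ^m$. By Lemma 4(i), $EZ^m$ does not depend on which cells use $\Pi_0$ and which use $\Pi_1$. The weight cancels the normalization in $\prod_{j\le m}g(x_j)$. The joint law of parameters and exposures is thus proportional to the product prior times $\prod_j\prod_\iota g_\iota(x_j)$.

Start with $\Pi_0$ in every cell and mean $f(u^{(1)})+\sum_\iota\gamma_\iota$. This is model (2) with $\beta^{(0)}$. First switch the odd cells to $\Pi_1$ and delete their $\gamma_\iota$. Then do the same for the even cells. The result is model (2) with $\beta^{(1)}$.

To bound the effect of either switch, reveal the parameters of the unchanged cells. The revealed parameters and the exposures have the same joint law before and after the switch. Given these, responses in different switched cells are independent. Up to a known shift, they have the conditional laws of the one-cell experiment.

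The probability that some variant has more than $J$ carriers in one cell is at most $Cp\ell^{-1}(m\ell)^{J+1}=O(n^{1-\eta J})=o(1)$. Any $i\le J$ exposures of a variant have density at most $(C\ell)^i$ with respect to $\nu_\iota^i$ on $\mathcal X_\iota^i$. Outside the exceptional event, the expected conditional divergence is therefore at most
$$
Cp\ell^{-1}\sum_{i=1}^J(Cm\ell)^i\,\mathcal K\le Cn\mathcal K=o(1).
$$
By Pinsker's inequality, each switch changes the law of the data by $o(1)$ in total variation. ∎

**Proof of Theorem 3**: The proof of (A-8) uses a common density, which gives the lower bound. For the upper bound, split the carriers of each variant into $\lfloor m/2\rfloor$ pairs. There are at least $n/3$ pairs in all. Apply (A-7) and Lemma 3(d). ∎

**Proof of Theorem 4**: In the definition of $\|\cdot\|_\otimes$, measure each factor $a(x_j)$ by the submultiplicative norm $\sum_{|\mathbf i|\le s}\|\partial^{\mathbf i}a\|_\infty/\mathbf i!$. Call a density $g$ admissible if $g-1$ has norm at most $\min(L',1-1/A)$. The proof of Lemma 4 is unchanged, with $B=A$ and with $c_0$ now depending also on $L'$.

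Use the construction of Theorem 1, but take $\mathbf k=0$ and $\langle\mathbf l\rangle=\sum_il_i$ for every $\mathbf l$. Then $F_\theta$ is a trigonometric polynomial of fixed degree, so $\tau\le Ct$ also in the new norm. The $i$th Fourier mode in a difference of two indices now has norm $O\{(1+|i|)^{2s}\}$. As $G$ is smooth, the right side of (A-6) becomes $C2^{(1+2s)l}$. There are $O\{(S+1)^{m-2}\}$ vectors of level $S$. The sums in Lemma 5 therefore give
$$
\Sigma\le Ct\,2^{(1+2s)N}N^{m-2},\qquad\int\bar\omega\le C2^{-N}N^{m-2}.
$$
Take $t=c2^{-(1+2s)N}N^{2-m}$. By (A-3) and (A-4), the divergence for one variant is at most $C(t^2\int\bar\omega+t^6)\le C2^{-(3+4s)N}$. Choosing the least $N$ that makes this at most $1/(8p)$ completes the proof. ∎

## References

[1] Liu, X., Cui, Y. and Li, R. (2016). Partial linear varying multi-index coefficient model for integrative gene-environment interactions. *Statistica Sinica* 26.

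[2] Guan, S., Zhao, M. and Cui, Y. (2022). Variable selection for varying multi-index coefficients models with applications to synergistic G×E interactions. arXiv preprint.

[3] Feng, S. and Xue, L. (2013). Variable selection for single-index varying-coefficient model. *Frontiers of Mathematics in China* 8.

[4] Ma, S. and Song, P. X.-K. (2015). Varying index coefficient models. *Journal of the American Statistical Association* 110.

[5] Na, S., Yang, Z., Wang, Z. and Kolar, M. (2019). High-dimensional varying index coefficient models via Stein's identity. *Journal of Machine Learning Research* 20.

[6] Li, J. and Lv, J. (2018). High-dimensional varying index coefficient quantile regression model. arXiv:1809.00826.

[7] Mathieson, I. and McVean, G. (2012). Differential confounding of rare and common variants in spatially structured populations. *Nature Genetics* 44.

[8] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

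[9] Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica* 55.

[10] Abrevaya, J. (2000). Rank estimation of a generalized fixed-effects regression model. *Journal of Econometrics* 95.

[11] Kyriazidou, E. (1997). Estimation of a panel data sample selection model. *Econometrica* 65.

[12] Hoderlein, S. and White, H. (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. *Journal of Econometrics* 168.

[13] Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

[14] Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80.

[15] Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18.

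[16] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

[17] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[18] Varopoulos, N. Th. (1967). Tensor algebras and harmonic analysis. *Acta Mathematica* 119.

[19] Grafakos, L. (2014). *Classical Fourier Analysis*, 3rd ed., Section 6.2. Springer.
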